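\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\obs}{\mathit{obs}}
\newcommand{\NDS}{\mathtt{NDS}}
\newcommand{\bw}{\mathrm{bw}}
\newcommand{\tm}{\mathrm{time}}
\newcommand{\hv}{\mathrm{heavy}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}

\title{Deciding Positive Zero-Error Covert Bandwidth\\ in Synchronous Machines with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a Trojan horse in a finite nondeterministic synchronous machine, started in its initial state, can transmit to the low agent without error at a positive rate. We prove that this is decidable for machines with feedback, that is, when the high agent's observation determines the low agent's. We also prove that the problem is not primitive recursive. Both results hold as well for positivity of the zero-error feedback capacity of finite-state channels with a given initial state, where the receiver need not see later states. When the feedback assumption is dropped, the problem for machines is undecidable. The main tool is an algorithm for games in which one player tries to make a distribution of mass decay exponentially.
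\end{abstract}

\section{Introduction}

A Trojan horse in a high security domain $H$ may try to pass secrets to an accomplice in a low domain $L$ by the way it uses a shared system. Wittbold and Johnson~\cite{WJ90} introduced nondeducibility on strategies ($\NDS$) to exclude this threat. Cassez, van der Meyden and Zhang~\cite{CMZ14} proved that $\NDS$ is EXPSPACE-complete for finite synchronous machines.

A failure of $\NDS$ says little about the damage that can be done. It means that some strategy of $H$ rules out some view of $L$. The attackers may still be unable to convey one bit with certainty, or they may need exponential time to convey a key. Since small leaks are often tolerated, one wants to recognise the systems that allow $k$ bits to be extracted in $O(k)$ steps. Mestel~\cite{Mes19} solved this problem for deterministic systems, in polynomial time.

The machines of~\cite{CMZ14} are nondeterministic, and an attack that is to work with certainty must work for every resolution of the nondeterminism. The question then becomes whether a channel with memory has positive zero-error capacity. Shannon~\cite{Sha56} answered it for memoryless channels, and Zhao and Permuter~\cite{ZP10} for channels with feedback whose state is known at both ends. In their settings a scheme that sends one bit can be repeated, so it is enough to look for such a scheme. A machine cannot in general be restarted. Using it changes its state, in a way that depends on the message and is hidden from $L$.

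\paragraph{Our Contribution}
The security policy allows $H$ to know what $L$ knows. We say that a machine has \emph{feedback} if $H$'s observation of a state determines $L$'s. This covers a Trojan horse that sees the whole state, one that sees only the public output, and everything in between. For finite machines with feedback, we show that it is decidable whether the zero-error bandwidth from $H$ to $L$ is positive. No connectivity, mixing or reset assumption is made. The problem is far harder than $\NDS$: it is not primitive recursive, even when $L$ only listens. For machines that need not have feedback, no algorithm can tell those that cannot carry one bit from those that carry a bit per step.

The decision procedure follows the population of messages that $L$ has not yet ruled out. Small groups of messages must be counted exactly, while large groups behave like a divisible mass. Most of the work goes into deciding when such a mass can be made to decay exponentially against an adversary.

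\paragraph{Outline of the paper}
Section~\ref{sec:model} gives the model and states the results. Section~\ref{sec:token} turns codes into strategies in a game with tokens, and Section~\ref{sec:decay} solves the corresponding games with mass. Section~\ref{sec:feedback} proves decidability and the lower bound, and Section~\ref{sec:nofeedback} proves undecidability. Sections~\ref{sec:related} and~\ref{sec:concl} discuss earlier work and open questions.

\section{Notation, Semantic Model and Covert Bandwidth}\label{sec:model}

\subsection{Notation}
Logarithms are to base $2$. Vectors are compared componentwise, and $\one_R$ is the indicator vector of a set $R$. For $z\in\N^Q$ we write $|z|$ for the sum of its entries.

\subsection{Synchronous Machines}
We use the model of~\cite{CMZ14}, with all sets finite.

\begin{definition}[Machine]
A \emph{machine} $M$ has states $S$, an initial state $s_0$, nonempty action sets $A_H$ and $A_L$, observation functions $\obs_H,\obs_L:S\to O$, and transitions $s\xrightarrow{(a,b)}s'$ labelled by $A_H\times A_L$. Every state has at least one transition with each label. The machine has \emph{feedback} if $\obs_H(s)=\obs_H(s')$ implies $\obs_L(s)=\obs_L(s')$.
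\end{definition}

A \emph{run} of length $n$ is a path of $n$ transitions from $s_0$. An agent's \emph{view} of a run is the alternating sequence of its own observations and actions. A \emph{strategy} for an agent maps its views to its actions. A run is \emph{consistent} with the strategy if the agent always takes the prescribed action. The machine satisfies $\NDS$ if the set of $L$ views of runs consistent with an $H$ strategy is the same for all $H$ strategies.

\subsection{Codes and Bandwidth}

\begin{definition}[Code, Bandwidth]
A \emph{code} of length $n$ with $N$ messages consists of an $L$ strategy $\sigma$ and $H$ strategies $\pi_1,\dots,\pi_N$. For $i\ne j$, a run of length $n$ consistent with $(\pi_i,\sigma)$ and one consistent with $(\pi_j,\sigma)$ must have different $L$ views. Let $N_M(n)$ be the largest such $N$. The \emph{zero-error bandwidth} of $M$ is
\[
\bw(M)=\limsup_{n\to\infty}\frac{\log N_M(n)}{n}.
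\]
\end{definition}

Views record the actions of $L$, so $\NDS$ implies $N_M(n)=1$ for all $n$.

\begin{example}
Suppose that $H$ can switch on a lamp that both agents see, and cannot switch it off. This machine violates $\NDS$. Any number of messages can be sent, by the choice of the switching time. But $N_M(n)=n+1$, so the bandwidth is zero.
\end{example}

\subsection{Main Results}

\begin{theorem}\label{thm:dec}
For finite machines with feedback, it is decidable whether $\bw(M)>0$. When this holds, $\liminf_n (\log N_M(n))/n$ is also positive.
\end{theorem}

\begin{theorem}\label{thm:hard}
The problem of Theorem~\ref{thm:dec} is not primitive recursive. This holds already when $L$ has one action, both for machines in which $H$ observes the whole state and for machines with $\obs_H=\obs_L$.
\end{theorem}

\begin{theorem}\label{thm:undec}
For finite machines that need not have feedback, no algorithm distinguishes those with $N_M(n)=1$ for all $n$ from those with $\bw(M)\ge1$.
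\end{theorem}

A finite-state channel with noiseless feedback and a given initial state amounts to a machine with $|A_L|=1$ and $\obs_H=\obs_L$: store the last output in the state, and keep the transitions of positive probability. Its zero-error feedback capacity is $\bw(M)$. So Theorems~\ref{thm:dec} and~\ref{thm:hard} apply to these channels.

\section{Token Games}\label{sec:token}

With feedback, both attackers know which messages $L$ still considers possible. As is customary in feedback coding~\cite{Sha56,Ber64}, we treat these messages as pieces in a game.

\begin{definition}[Token Game]
A \emph{token game} has finite nonempty sets $Q$ of types, $A$ of token actions, $B$ of public actions and $O$ of responses, with $|O|\ge2$. It has an initial type $q_0$ and a partial map $\delta:Q\times A\times B\times O\to Q$. For all $q,a,b$, the value $\delta(q,a,b,o)$ must be defined for some $o$.
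\end{definition}

A \emph{population} $z\in\N^Q$ gives the number of tokens of each type. In each round the player \emph{Coder} chooses $b\in B$ and an action for each token, and then the player \emph{Noise} chooses $o\in O$. A token of type $q$ with action $a$ takes type $\delta(q,a,b,o)$, and is eliminated if this is undefined. Let $\tm(z)\in\N\cup\{\infty\}$ be the least number of rounds in which Coder can ensure that at most one token remains.

The function $\tm$ is monotone, since Coder can imagine extra tokens. It is computable, since populations never grow. Finally, Noise can keep a fraction $1/|O|$ of the tokens in each round, so
\begin{equation}\label{eq:lower}
\tm(z)\ \ge\ \log|z|/\log|O|\qquad(z\neq0).
\end{equation}
A machine $M$ and a token game \emph{correspond} if, for all $n$ and $N$, we have $N_M(n)\ge N$ exactly when $\tm(N\one_{\{q_0\}})\le n$. The next lemma uses the families of knowledge sets of~\cite{CMZ14}.

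\begin{lemma}\label{lem:token}
From a machine with feedback one can compute a corresponding token game. From a token game one can compute, in polynomial time, a corresponding machine with $A_L=B$. In this machine $H$ may be given either the whole state or just $L$'s observation.
\end{lemma}

\begin{proof}
For $K\subseteq S$, let $K[a,b,o',o]$ be the set of $(a,b)$-successors $s'$ of states of $K$ with $\obs_H(s')=o'$ and $\obs_L(s')=o$. A type is a nonempty family $\cK$ of nonempty subsets of $S$, and $q_0=\{\{s_0\}\}$. A token action is a map $\rho$ from subsets of $S$ to $A_H$, and $B=A_L$. Responses are observations, with a dummy added if necessary. Let $\delta(\cK,\rho,b,o)$ be the family of nonempty sets $K[\rho(K),b,o',o]$ with $K\in\cK$ and $o'\in O$. It is undefined if there are no such sets.

Fix an $L$ strategy $\sigma$. By feedback, the $H$ view $\alpha$ of a run consistent with $\sigma$ determines its $L$ view $\beta(\alpha)$. Let $K(\alpha)$ be the set of last states of such runs. Then
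\[
K(\alpha\,a\,o')=K(\alpha)[a,\sigma(\beta(\alpha)),o',o],
\]
where $o$ is the $L$ observation determined by $o'$.

A strategy of Coder provides $\sigma$, and an action $\rho_i(\beta)$ for token $i$ after the $L$ view $\beta$. Put $\pi_i(\alpha)=\rho_i(\beta(\alpha))(K(\alpha))$. By induction, whenever $\alpha$ arises under $(\pi_i,\sigma)$, token $i$ survives $\beta(\alpha)$ and its type contains $K(\alpha)$. So a strategy that leaves at most one token gives a code.

Conversely, given a code, Coder follows $\sigma$. For each surviving token $i$ and each $K$ in its type, she remembers one view $\alpha$ that arises under $(\pi_i,\sigma)$, has the current $L$ view, and satisfies $K(\alpha)=K$. She plays $\rho(K)=\pi_i(\alpha)$. The displayed equation supplies such views for the next round. Hence token $i$ survives only if the $L$ view can arise under $(\pi_i,\sigma)$, and at most one token survives $n$ rounds.

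For the second statement take states $Q\times O$, with initial first component $q_0$. There is a transition $(q,o)\xrightarrow{(a,b)}(\delta(q,a,b,o'),o')$ whenever the right side is defined, and $L$ observes the second component. Under fixed strategies the $L$ view determines the run. So codes are exactly strategies of Coder, for either choice of $H$'s observation.
\end{proof}

\section{Decay Games}\label{sec:decay}

We now replace tokens by divisible mass. The application needs only one colour in the following definition. Further colours are needed for an induction.

\subsection{Definitions and Statement}

\begin{definition}[Decay Game]
A \emph{decay game} has finitely many \emph{nodes}, some of them \emph{final}. Each node $v$ has a finite set $Q_v$ of \emph{sites}, each with a \emph{colour}, and a finite nonempty set of \emph{moves}. A move at $v$ specifies
\begin{itemize}
\item a finite nonempty set $A_q$ of actions for each $q\in Q_v$;
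\item a finite nonempty set of responses;
\item for each response $o$, a node $v'$ and a partial map $\delta_o$ that sends pairs $(q,a)$ with $a\in A_q$ to sites of $v'$ of the same colour as $q$.
\end{itemize}
The only move at a final node has one response, stays at that node, and fixes every site.
\end{definition}

In each round Coder chooses a move and a probability distribution $\mu_q$ on each $A_q$. Noise then chooses a response $o$. A nonnegative \emph{mass vector} $x$ on $Q_v$ becomes
\[
x'(q')=\sum_{\delta_o(q,a)=q'}x(q)\,\mu_q(a).
\]
We call $\delta_o(q,a)$ a \emph{successor} of $q$. The \emph{descendants} of a set of sites are obtained by taking successors in each round.

A strategy gives Coder's choice after each sequence of responses. A \emph{play} of the strategy is a finite sequence of responses, together with these choices. For $0<\eta\le1/2$, an \emph{$\eta$-strategy} is one with $\mu_q(a)\ge\eta$ always, for all $a\in A_q$. We write $\kappa=\log(1/\eta)\ge1$.

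Three facts will be used throughout. A fixed play acts on mass vectors by a nonnegative linear map. Colours exchange no mass, and the total mass of a colour never increases. Under an $\eta$-strategy, each descendant of a site after $t$ rounds receives at least a fraction $2^{-\kappa t}$ of its mass.

A \emph{position} is a pair $p=(v,R)$ with $R\subseteq Q_v$. Its sites and colours are those of $R$, and it is final if $v$ is. We write $p\setminus C$ for $(v,R\setminus C)$. Along a play from $p$, the current position consists of the current node and the descendants of $R$. The initial mass vector is $\one_R$ unless another is specified. For a play that ends at node $v'$ with vector $x$, put
\[
\hv(\ell)=\bigl(v',\{q: x(q)>2^{-\ell}\}\bigr).
\]
A \emph{target} $\cT$ is a set of final positions closed under removal of sites.

\begin{definition}[Winning]
A position $p$ is \emph{winning} for $\cT$, with constants $\eta$ and $K\in\N$, if for every integer $T\ge1$ there is an $\eta$-strategy from $p$ all of whose plays of length $KT$ satisfy $\hv(T)\in\cT$.
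\end{definition}

Decreasing $\eta$, increasing $K$ and removing sites from $p$ all preserve this property.

\begin{theorem}\label{thm:decay}
Given a decay game and a target $\cT$, one can compute the winning positions and constants valid for all of them. If $p$ is not winning, then for all $\eta$ and $\varepsilon>0$ there is $D$ such that every $\eta$-strategy from $p$ has, for every $t$, a play of length $t$ with $\hv(\varepsilon t+D)\notin\cT$.
\end{theorem}

The difficulty is that a light site can be refilled from a heavy one, which wastes the time spent on emptying it. Coder therefore looks for a gap between masses that Noise can close only by losing a comparable amount, on a logarithmic scale, from a whole colour. She then doubles this gap repeatedly. While the gap exists, its two sides can be treated as different colours, and this makes the game simpler.

To measure this, define the \emph{excess} of a set of sites to be its size minus its number of colours. Removing a site never increases it. The excess of a game is the largest excess of $Q_v$ over nonfinal nodes $v$, or $0$ if there are none. We prove Theorem~\ref{thm:decay} by induction on the excess. Fix a game $G$ and a target $\cT$, and assume the theorem for all games of smaller excess. Let $\nu\ge1$ bound the number of sites of a node of $G$.

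\subsection{Refined Games}

A \emph{configuration} $c=(v,R,d)$ is a position with a \emph{level} function $d:R\to\{0,1,2,3\}$. Level $i$ will stand for mass about $2^{-iu}$, for a large unit $u$. The \emph{refined colour} of a site is the pair of its colour and its level. We call $c$ \emph{split} if $v$ is not final and two sites of the same colour have different levels.

For split $c$ we define a decay game $G_c$. Its nodes are the configurations reachable from $c$ by the rules below, together with final copies of them. The sites of a configuration carry their refined colours.
\begin{itemize}
\item A configuration is final if its node is final in $G$, or if it has fewer refined colours than $c$.
\item A nonfinal configuration has the moves and responses of its node in $G$. The position is updated as in $G$, and each new site gets the least level of its predecessors. The map $\delta_o$ is kept on the pairs whose level it preserves, and is undefined on the others.
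\item A nonfinal configuration also has a move \emph{stop}. It has one response, leads to the final copy, and fixes every site.
\end{itemize}
No new refined colour can appear. So every nonfinal node has the same refined colours as $c$, and is split. Hence $G_c$ has smaller excess than $G$. If $G$ has excess $0$ there are no split configurations, and the induction hypothesis is never used.

We identify a play of $G_c$, up to its first final node and without \emph{stop}, with a play of $G$. When passing to $G$, we use uniform distributions at sites outside the current position. Suppose the play ends in $(v',R',d')$, with mass vector $w$ in $G_c$. Let $x^i$ be the vector that it produces in $G$ from $\one_{d^{-1}(i)}$. Then for $q\in R'$,
\begin{equation}\label{eq:levels}
x^i(q)=0\quad\text{if }i<d'(q),\qquad\qquad x^i(q)=w(q)\quad\text{if }i=d'(q).
\end{equation}
Indeed, levels never increase along a path of successors in $G$, and the paths of constant level are exactly those kept in $G_c$.

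Consider a final position of $G_c$ whose node is $(v',R',d')$ or its copy, and whose set of sites is $Y\subseteq R'$. Its \emph{outcome} is the configuration $(v',R',d^+)$, where
\[
d^+=d'\ \text{ on }Y,\qquad\qquad d^+=\min(3,d'+1)\ \text{ on }R'\setminus Y.
\]
For a set $X$ of configurations, let $\cT_X$ consist of the final positions with outcome in $X$ and all positions obtained from them by removing sites. We say that $c$ \emph{forces} $X$ if $(c,R)$ is winning in $G_c$ for $\cT_X$. By the induction hypothesis this is decidable, and the constants are computable.

\subsection{Certificates}

Let $W\supseteq\cT$ be a set of positions of $G$ that is closed under removal of sites. A \emph{transversal} of a position is a set consisting of one of its sites from each of its colours.

\begin{definition}[Certificate]
Let $Z$ be a nonempty set of positions outside $W$, all with the same set $J$ of colours. Let $\cC$ be a set of pairs $(p,C)$, where $p\in Z$ and $C$ is a set of sites of $p$. We call $(Z,\cC)$ a \emph{certificate} for $W$ if the following hold.
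\begin{enumerate}
\item[(C1)] We have $p\setminus C\in W$ whenever $(p,C)\in\cC$, and whenever $p\in Z$ and $C$ is the set of its sites of some colour in $J$.
\item[(C2)] From each $p\in Z$, for each transversal $U$ of $p$, Coder can force the play to reach, in zero or more rounds, a position $p'=(v',R')$ such that
 \begin{enumerate}
 \item[(a)] $p'\in W$; or
 \item[(b)] $p'\in Z$, and the last round had a \emph{leak}: $\delta_o(q,a)$ was undefined for a descendant $q$ of $U$ and some $a\in A_q$; or
 \item[(c)] $p'\in Z$, and $(p',R'\setminus V)\in\cC$ for a transversal $V$ consisting of descendants of $U$.
 \end{enumerate}
\item[(C3)] Call a configuration $(p,d)$ a \emph{goal} if
 \begin{enumerate}
 \item[(a)] $p\in W$; or
 \item[(b)] $p\in Z$, and $d\ge1$ on all sites of some colour in $J$; or
 \item[(c)] $p\in Z$, and $(p,d^{-1}(3))\in\cC$.
 \end{enumerate}
Let $X_0$ be the set of goals. Let $X_{i+1}$ consist of $X_i$ and the split configurations that force $X_i$, and let $X=\bigcup_iX_i$. Then $(p,\one_C)\in X$ for all $(p,C)\in\cC$.
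\end{enumerate}
\end{definition}

Condition (C2) is a finite reachability game on positions and sets of descendants, in which the distributions play no part. When Coder wins it, she does so in a computably bounded number of rounds. The sequence $X_i$ is computable and stabilises. There are finitely many pairs $(Z,\cC)$, so we can find a certificate or determine that there is none.

\subsection{Soundness}

\begin{lemma}\label{lem:sound}
Suppose all positions of $W$ are winning, with known constants. If $(Z,\cC)$ is a certificate for $W$, then all positions of $Z$ are winning, with computable constants.
\end{lemma}

\begin{proof}
All constants in this proof are computable and independent of $T$.

\emph{Amplification.} For $(p,C)\in\cC$ and an integer $u\ge1$, call the vector that equals $2^{-u}$ on $C$ and $1$ on the other sites of $p$ the \emph{reference vector}. We construct a strategy $\mathrm{Amp}(p,C,u)$ that lasts $O(u)$ rounds and arrives at a goal $(p',d')$. It maps the reference vector to a vector at most $E\,2^{-ud'}$, where $E$ is a constant.

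Start at the configuration $(p,\one_C)$. Suppose the current configuration $c$ lies in $X_{i+1}\setminus X_i$, has levels $d$, and the current vector is at most $E'2^{-ud}$. Play the winning strategy of $G_c$ for $\cT_{X_i}$ with parameter $u$. At its end, with levels $d'$, we have $w\le2^{-u}$ outside some set $Y$ whose outcome lies in $X_i$. By~\eqref{eq:levels}, the mass at a site $q$ is at most
\[
E'\Bigl(2^{-ud'(q)}w(q)+\nu\,2^{-u(d'(q)+1)}\Bigr)\ \le\ 2\nu E'\,2^{-ud^+(q)},
\]
where we used $w\le\nu$ on $Y$. Continue from this outcome. The number of such phases is bounded by the number of configurations, which proves the claim. Fix an integer $u_0\ge2$ with $\nu E\le2^{u_0/2}$.

\emph{Excursions.} Given $T$, let $T'=T+\lceil\log(2\nu^2)\rceil$. Coder plays a sequence of \emph{excursions}, each starting in $Z$. She breaks off the sequence as soon as the position is in $W$. To analyse one excursion, rescale each colour so that its total mass at the start is $1$.

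Let $U$ contain a heaviest site of each colour. Coder follows (C2) with uniform distributions. This takes boundedly many rounds. So, for a constant $\gamma>0$, every descendant of $U$ has mass at least $\gamma$, and a leak destroys mass at least $\gamma$. In case (C2)(b) the excursion ends.

In case (C2)(c), Coder runs $\mathrm{Amp}(p',R'\setminus V,u_0)$, although the actual vector need not be small on $R'\setminus V$. Linearity gives progress at both remaining kinds of goal.
\begin{itemize}
\item Suppose the goal is of kind (b), for colour $j$. The vector $\one_V$ is at most the reference vector. So at most a fraction $\nu E2^{-u_0}\le1/2$ survives of the mass on the site of $V$ with colour $j$. That colour loses mass at least $\gamma/2$, and the excursion ends.
\item Suppose the goal is of kind (c). The actual vector was at most $2^{u_0}$ times the reference vector. So each site of level $3$ now has mass at most $E2^{-2u_0}\le2^{-u_0}$.
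\end{itemize}
In the second case we have reached a pair in $\cC$ whose reference vector for $u=u_0$ really does bound the actual vector. While this invariant holds, Coder runs $\mathrm{Amp}$ with the current $u$. At a goal of kind (b), some colour has total mass at most $\nu E2^{-u}\le2^{-u/2}$, and the excursion ends. At a goal of kind (c), the sites of level $3$ have mass at most $E2^{-3u}\le2^{-2u}$, so the invariant holds with $u$ doubled. Once the invariant holds with $u\ge T'$, she breaks off the sequence.

\emph{Total time.} Every excursion lasts $O(T')$ rounds. The values of $u$ within it grow geometrically. So there is a constant $\theta>0$ such that a completed excursion of $t$ rounds multiplies the mass of some colour by at most $2^{-\theta(t+1)}$. Coder also breaks off the sequence when some colour has shrunk by a factor $2^{T'}$ in total. The sequence therefore lasts $O(T')$ rounds.

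Undo the rescaling. By (C1), the sequence ends at a position $p'$ with a set $C$, possibly empty, such that $p'\setminus C\in W$ and each site of $C$ has mass at most $\nu2^{-T'}$. All sites have mass at most $\nu$. Coder now plays the winning strategy from $p'\setminus C$ with parameter $T'$. After $O(T')$ further rounds, every site outside some position of $\cT$ has mass at most $(\nu+\nu^2)2^{-T'}\le2^{-T}$. All probabilities used are bounded below by a constant.
\end{proof}

\subsection{Completeness}

Say that a play \emph{survives at} $\ell$ if $\hv(\ell)\notin W$. This persists when $\ell$ or the initial vector is increased.

\begin{definition}
A position $p$ is \emph{resistant} if, for all $\eta$ and $\varepsilon>0$, every $\eta$-strategy from $p$ has plays of arbitrarily large length $t$ that survive at $\varepsilon t$.

A pair $(p,C)$ is \emph{erasable} if the following holds for all $\eta$ and $\varepsilon>0$ and all sufficiently large $T$. Start with mass $2^{-T}$ on $C$ and $1$ on the other sites of $p$. Then every $\eta$-strategy has a play, of some length $t$, that survives at $\varepsilon(T+t)$.
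\end{definition}

We need three consequences of these definitions. In the last two, an $\eta$-strategy and $\varepsilon>0$ are fixed.
\begin{enumerate}
\item[(F1)] Final positions outside $W$ are resistant. If $p\setminus C\notin W$, then $(p,C)$ is erasable, with $t=0$.
\item[(F2)] Suppose a play reaches a resistant position with positive mass on all its sites. Then it has extensions of arbitrarily large length $t'$ that survive at $\varepsilon t'$. To see this, use resistance with $\varepsilon/2$ and a sufficiently long continuation.
\item[(F3)] Suppose a play of length $t$ reaches $p'$, and $(p',C')$ is erasable. Suppose all sites of $p'$ have mass at least $2^{-2\kappa t}$, and those outside $C'$ have mass at least $2^{-\varepsilon t}$. If $t$ is large enough, the play has an extension, of length $t'\ge t$, that survives at $3\kappa\varepsilon t'$. Indeed, erasability with $T=2\kappa t$ gives survival at $\varepsilon t+\varepsilon(2\kappa t+t'-t)\le3\kappa\varepsilon t'$.
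\end{enumerate}

\begin{lemma}\label{lem:complete}
If $W$ has no certificate, then every position outside $W$ is resistant.
\end{lemma}

\begin{proof}
Suppose some position outside $W$ is not resistant, and choose one whose set $J$ of colours is minimal. Let $Z$ be the set of nonresistant positions outside $W$ with colour set $J$. Let $\cC$ be the set of nonerasable pairs $(p,C)$ with $p\in Z$. By minimality, every position whose colours lie in $J$ is in $W$, is in $Z$, or is resistant. We show that $(Z,\cC)$ is a certificate.

\emph{Condition (C1).} For pairs in $\cC$ this follows from (F1). If $C$ is a whole colour of $p\in Z$, then $p\setminus C$ is in $W$ or is resistant. In the second case $p$ would be resistant too.

\emph{Condition (C2).} Suppose it fails for $p$ and $U$. Then Noise can avoid (a), (b) and (c) forever. Let him do so against a given $\eta$-strategy. If a resistant position occurs, apply (F2). Otherwise the play stays in $Z$ and has no leak, so all the mass that started on $U$ is conserved. At each time $t$ the current position $p'=(v',R')$ therefore has a transversal $V$ of descendants of $U$, each of mass at least $1/\nu$. Since (c) fails, $(p',R'\setminus V)$ is erasable, and (F3) applies for all large $t$. As $\varepsilon$ is arbitrary, $p$ is resistant. This is a contradiction.

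\emph{Condition (C3).} Suppose $p\in Z$ and $(p,\one_C)\notin X$. We show that $(p,C)$ is erasable. Fix $\eta$ and $0<\varepsilon\le1$, and put $K=\lceil1/\varepsilon\rceil+1$.

A split configuration $c\notin X$ does not force $X$. So there are arbitrarily large integers $T_c$ such that
\begin{equation}\label{eq:lose}
\text{every $\eta$-strategy of $G_c$ has a play of length $KT_c$ with }\hv(T_c)\notin\cT_X.
\end{equation}
Otherwise Coder would succeed for all large parameters, and hence for all parameters after an increase of $K$. Put $D_c=\kappa KT_c$. Choose these numbers in decreasing order of the number of refined colours of $c$, so that
\begin{equation}\label{eq:scales}
T_c\ \ge\ \sum\{D_{c'}: c'\notin X\text{ is split and has more refined colours than }c\}.
\end{equation}
Let $D$ be the sum of all the $D_c$. Take any $T>D/\varepsilon$ and any $\eta$-strategy from $p$. Start with mass $2^{-T}$ on $C$ and $1$ on the other sites of $p$.

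Noise plays in phases, starting at $(p,\one_C)$ and staying outside $X$. At a split configuration $c$, he regards Coder's strategy as a strategy of $G_c$ that plays \emph{stop} in round $KT_c$, unless a final node has been reached earlier. He follows the play given by~\eqref{eq:lose}. Let $Y$ be the set of sites of its $\hv(T_c)$. By the definition of $\cT_X$, the outcome for every superset of $Y$ lies outside $X$.
\begin{itemize}
\item If \emph{stop} was played, the phase is \emph{long}. It took $KT_c-1\ge T_c/\varepsilon$ rounds of $G$. The next configuration is the outcome for $Y$. We charge $T_c$ for the phase.
\item Otherwise the phase is \emph{short}. The next configuration is the outcome for the set of all sites, so no level is raised. It has fewer refined colours than $c$, or its node is final in $G$. We charge $D_c$ for the phase.
\end{itemize}
Every phase takes at least one round. By~\eqref{eq:scales}, a block of consecutive short phases costs at most as much as the long phase that follows it. In any case it costs at most $D$. So the total charge $\Lambda$ after phases lasting $t$ rounds satisfies $\Lambda\le2\varepsilon t+D$.

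We claim that between phases the mass vector $x$ and the levels $d$ satisfy
\begin{equation}\label{eq:inv}
x(q)\ge2^{-\Lambda}\ \text{ if }d(q)=0,\qquad\qquad x(q)\ge2^{-\Lambda-d(q)D-T}\ \text{ if }d(q)\in\{1,2\}.
\end{equation}
This is true initially. By~\eqref{eq:levels}, a site $q$ that ends a play of $G_c$ at level $i\le2$ has mass at least $w(q)$ times the previous bound for level $i$. We always have $w(q)\ge2^{-D_c}$, and $w(q)>2^{-T_c}$ on $Y$. The charge covers this factor, except at sites outside $Y$ in a long phase. There the level rises by one, which covers it because $D\ge D_c$. This proves~\eqref{eq:inv}.

No configuration reached is a goal, so its position is not in $W$. If the position is resistant, (F2) gives a play of some length $t'$ that survives at $\varepsilon t'$. Otherwise the position is in $Z$. It is then not final, by (F1), and every colour has a site of level $0$. Two cases remain.
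\begin{itemize}
\item Some such configuration is not split. Then all its levels are $0$. By~\eqref{eq:inv} every site has mass at least $2^{-2\varepsilon t-D}$, so the play survives at $2\varepsilon(T+t)$.
\item The phases continue forever within $Z$. Consider the configuration $(p',d)$ after a phase, at a large time $t$ with $\varepsilon t\ge T+3D$. By~\eqref{eq:inv}, sites of level at most $2$ have mass at least $2^{-3\varepsilon t}$. All sites have mass at least $2^{-T-\kappa t}\ge2^{-2\kappa t}$. The pair $(p',d^{-1}(3))$ is erasable, because $(p',d)$ is not a goal. By (F3), a play of some length $t'$ survives at $9\kappa\varepsilon t'$.
\end{itemize}
In every case a play of some length $t'$ survives at $9\kappa\varepsilon(T+t')$. The threshold $D/\varepsilon$ for $T$ does not depend on the strategy, and $\varepsilon$ is arbitrary. So $(p,C)$ is erasable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decay}]
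Start with $W=\cT$, whose positions are trivially winning. While there is a certificate $(Z,\cC)$, add $Z$ to $W$ and close under removal of sites. This terminates. By Lemma~\ref{lem:sound}, the positions of the resulting set $W$ are winning, with computed constants. By Lemma~\ref{lem:complete}, all other positions are resistant.

Fix $\eta$ and $\varepsilon$. The $\eta$-strategies from a position form a compact space in the product topology. Having a play of a given length $t$ that survives at $\varepsilon t$ is an open condition, since $\hv$ is defined by strict inequalities. So there is $t^*$ such that every $\eta$-strategy, from every position outside $W$, has such a play with $1\le t\le t^*$.

Let $p\notin W$ and $t$ be given. Concatenate such plays, starting each from the heavy position of the previous one, until the total length $t'$ lies in $[t,t+t^*]$. At that time some position $p'\notin W$ has mass at least $2^{-\varepsilon t'}$ on all its sites. Put $D=\varepsilon t^*+1$. If $\hv(\varepsilon t+D)$ were in $\cT$ at time $t$, the node would be final and nothing would change afterwards. Then $p'$ would be obtained from this position by removing sites, and so lie in $\cT\subseteq W$. This is impossible, so $p$ has the property in the second statement of the theorem.

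Finally, that property shows that $p$ is not winning with any constants $\eta,K$. Take $\varepsilon K<1$ and $t=KT$, with $T$ so large that $\varepsilon t+D\le T$.
\end{proof}

\section{Bandwidth of Machines with Feedback}\label{sec:feedback}

This section proves Theorems~\ref{thm:dec} and~\ref{thm:hard}. By Lemma~\ref{lem:token} we may work with token games.

\subsection{Decidability}

Fix a token game. An \emph{extended population} is a pair $\xi=(R,y)$ with $R\subseteq Q$ and $y\in\N^Q$. It stands for the populations $\xi[N]=N\one_R+y$. Call $\xi$ \emph{fast} if $\tm(\xi[N])=O(\log N)$, and put
\[
\tau(\xi)=\liminf_{N\to\infty}\frac{\tm(\xi[N])}{\log N}\ \in[0,\infty].
\]
If $R=\emptyset$, then being fast and having finite $\tau$ are both equivalent to the decidable condition $\tm(y)<\infty$. If $R\ne\emptyset$, then $\tau(\xi)>0$ by~\eqref{eq:lower}.

Order extended populations componentwise. By Dickson's lemma, every infinite sequence has terms $\xi_i\le\xi_j$ with $i<j$. Since $\tau$ is monotone, its set of values is well ordered.

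We associate with $\xi=(R,y)$ a decay game $G(\xi)$ with one colour. Its nonfinal nodes are the pairs $(P,y')$ with $P\subseteq Q$ and $|y'|\le|y|$, and the sites of such a node are $P$. A move consists of a public action $b$, an action for each token of $y'$, and a nonempty set $A_q\subseteq A$ for each $q\in P$. A response $o\in O$ updates $y'$ as in the token game. It acts on sites by $\delta_o(q,a)=\delta(q,a,b,o)$, and replaces $P$ by the image. There is also a move \emph{stop} to a final copy of the node. The \emph{start position} is $((R,y),R)$.

A final position of $G(\xi)$ is a triple $(P,y',Y)$ with $Y\subseteq P$. For $r\in\N$, its \emph{$r$-completion} is the extended population $(Y,\,y'+r\one_P)$. This allows for $r$ leftover tokens at each site where the mass has become negligible.

\begin{lemma}\label{lem:round}
Suppose the start position of $G(\xi)$ is winning for $\cT$ with constant $K$. Put $r(K)=\lceil2K\log|O|\rceil+1$. If the $r(K)$-completion of every position of $\cT$ is fast, then $\xi$ is fast.
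\end{lemma}

\begin{proof}
Write $r=r(K)$, and take a winning strategy for $T=\lceil2\log N\rceil$. For each of the $N|R|$ tokens outside $y$, each sequence of responses and each site, draw an action independently from the prescribed distribution. Together with the moves, this defines a strategy in the token game.

Along a fixed play these tokens move independently, and the expected number ending at $q$ is $Nx(q)$. If $x(q)\le2^{-T}$, the probability that at least $r$ of them end there is at most $(Nx(q))^r\le N^{-r}$. There are at most $|O|^{KT}=O(N^{r-1})$ plays. So for large $N$ some draw avoids all these events.

With that draw, Coder reaches within $KT$ rounds a population at most $\zeta[\,|Q|N\,]$, where $\zeta$ is the $r$-completion of a position of $\cT$. There are finitely many such $\zeta$, and all are fast. She finishes in $O(\log N)$ further rounds.
\end{proof}

\begin{lemma}\label{lem:descent}
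Let $\xi=(R,y)$ with $R\ne\emptyset$ and $\tau(\xi)<\infty$. Let $\cT_\xi$ be the set of final positions whose $r$-completions $\zeta$ satisfy $\tau(\zeta)<\tau(\xi)$ for all $r$. Then the start position of $G(\xi)$ is winning for $\cT_\xi$.
\end{lemma}

\begin{proof}
The set $\cT_\xi$ is a target because $\tau$ is monotone. Suppose the start position is not winning, and write $\tau=\tau(\xi)>0$. Choose positive $\varepsilon$, $\eta\le 1/2$ and $\lambda$, in this order, with
\[
\varepsilon<\min\Bigl(1,\frac1{2\tau}\Bigr),\qquad 1-\eta|A|\ge2^{-\varepsilon},\qquad \lambda<\tau,\qquad(\varepsilon+\kappa)\lambda\le\frac12 .
\]
Let $N\to\infty$ along a sequence with $\tm(\xi[N])=(\tau+o(1))k$, where $k=\log N$. Put $t=\lfloor\lambda k\rfloor$, and fix an optimal strategy for $\xi[N]$.

We derive an $\eta$-strategy of $G(\xi)$. Public actions and the actions of the tokens of $y$ are copied. All other tokens are initially \emph{marked}, and the sites are the types of marked tokens. In each round, let $A_q$ consist of the actions used by at least a fraction $\eta$ of the marked tokens of type $q$. Unmark the tokens that use other actions, and let $\mu_q$ be the distribution of actions among the rest. At least a fraction $1-\eta|A|$ of the marked tokens of each type stay marked. So after $t$ rounds there are at least $N2^{-\varepsilon t}x(q)$ marked tokens of type $q$. The derived strategy then plays \emph{stop}.

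By Theorem~\ref{thm:decay}, it has a play of length $t+1$ with $\hv(\varepsilon t+O(1))=(P,y',Y)\notin\cT_\xi$. Pass to a subsequence on which this triple is constant. One of its completions $\zeta$ has $\tau(\zeta)\ge\tau$. The actual population after $t$ rounds contains $y'$. In addition it contains at least $2^{k-2\varepsilon t-O(1)}$ tokens of each type in $Y$, and at least $2^{k-(\varepsilon+\kappa)t}\ge2^{k/2}$ of each type in $P$. For large $N$ it is therefore at least $\zeta[N']$, where $\log N'=(1-2\varepsilon\lambda)k-O(1)$.

The optimal strategy finishes from there in $\tm(\xi[N])-t$ rounds. Dividing by $k$ and passing to the limit gives $\tau(1-2\varepsilon\lambda)\le\tau-\lambda$. Hence $2\varepsilon\tau\ge1$, contrary to the choice of $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dec}]
We give checkable finite witnesses both for being fast and for not being fast.

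A \emph{derivation} is a finite list of extended populations in which each entry is justified in one of two ways.
\begin{itemize}
\item It is $(\emptyset,y)$ with $\tm(y)<\infty$.
\item It comes with a target for its decay game, for which the algorithm of Theorem~\ref{thm:decay} reports the start position winning with some constant $K$. The $r(K)$-completions of all positions of this target occur earlier in the list.
\end{itemize}
By Lemma~\ref{lem:round}, all entries of a derivation are fast. Conversely, every $\xi$ with $\tau(\xi)<\infty$ occurs in a derivation. This is immediate if $R=\emptyset$. Otherwise it follows by well-founded induction on $\tau(\xi)$, using the finite target $\cT_\xi$ of Lemma~\ref{lem:descent}. In particular, $\xi$ is fast if and only if $\tau(\xi)<\infty$.

For a finite set $F$ of extended populations, let ${\uparrow}F$ be its upward closure. Call $F$ a \emph{refutation} if each $\xi=(R,y)\in F$ satisfies one of two conditions.
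\begin{itemize}
\item $R=\emptyset$ and $\tm(y)=\infty$.
\item $R\ne\emptyset$, and the start position of $G(\xi)$ is not winning for the target of all final positions that have no completion in ${\uparrow}F$.
\end{itemize}
This target is computable, since it suffices to test the $r$-completion with $r$ the largest number occurring in $F$. So refutations can be recognised.

No member of a refutation has finite $\tau$. Otherwise take $\xi\in F$ with least $\tau$. It has $R\ne\emptyset$, and every $\zeta$ with $\tau(\zeta)<\tau(\xi)$ lies outside ${\uparrow}F$. So $\cT_\xi$ is contained in the target above, contradicting Lemma~\ref{lem:descent}. Hence nothing in ${\uparrow}F$ is fast. Conversely, the extended populations that are not fast form an upward closed set. By Dickson's lemma it has finitely many minimal elements, and by Lemma~\ref{lem:round} these form a refutation.

Let $\xi_0=(\{q_0\},0)$. Search in parallel for a derivation containing $\xi_0$ and for a refutation $F$ with $\xi_0\in{\uparrow}F$. Exactly one search succeeds. By Lemma~\ref{lem:token}, $\bw(M)>0$ implies $\tau(\xi_0)<\infty$, so that $\xi_0$ is fast. If $\xi_0$ is fast, then $\liminf_n(\log N_M(n))/n>0$. This proves both statements.
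\end{proof}

\subsection{A Non-Primitive-Recursive Lower Bound}

A \emph{reset program} has finitely many locations, counters and instructions. An instruction leads from one location to another. It increments a counter, decrements a counter, or resets a counter to zero. A decrement is blocked at zero, and several instructions may leave the same location. Execution starts at a given location with all counters zero. We use the following theorem of Schnoebelen~\cite{Sch10}: the problem of whether all executions of a reset program are finite is not primitive recursive.

We represent a counter by a group of tokens. Each increment or decrement obliges Coder to isolate one token, which she can do in logarithmic time.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
\emph{The game.} Let $A=\{0,1\}$ and $B=\{\mathtt{split},\mathtt{done},\mathtt{none}\}$. The responses are $0$, $1$, $\mathtt{quit}$ and the instructions. There are two special types, both permanent. A \emph{free} token survives only the response equal to its action. A \emph{wild} token survives every response. Coder can reduce $N$ free tokens to at most one in $\lceil\log N\rceil$ rounds. She can never finish if there are two tokens of which one is wild.

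Every other type consists of a \emph{phase} and a \emph{role}. The phase is a location or an instruction, and is the same for all such tokens. The role is \emph{pool}, \emph{held}, or a counter. Tokens start in the pool, at the initial location. They become free on the response $\mathtt{quit}$. Their other transitions are listed below, and responses not listed eliminate them. Tokens not mentioned keep their role.
\begin{itemize}
\item At a location, the response may be any instruction leaving it. A reset of $c$ eliminates the tokens of role $c$ and moves to the next location. Otherwise the instruction becomes the phase, and all tokens of its \emph{source} become held. The source of an increment is the pool, and the source of a decrement of $c$ is $c$.
\item At an instruction, after $\mathtt{split}$, the response may be either bit. Held tokens whose action differs from it return to the source.
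\item At an instruction, after $\mathtt{done}$, response $0$ makes the held tokens wild and eliminates the others. Response $1$ moves to the next location. It gives the held tokens role $c$ if the instruction increments $c$, and eliminates them if it is a decrement.
\item At an instruction, after $\mathtt{none}$, response $0$ makes the held tokens wild and the others free.
\end{itemize}

\emph{Terminating programs.} By K\"onig's lemma, some $m$ bounds the length of all executions. Coder plays $\mathtt{none}$ if no token is held, and $\mathtt{done}$ if one is. Otherwise she plays $\mathtt{split}$ and halves the held tokens. The numbers of tokens in the counter roles then follow an execution. After at most $m+1$ instructions, each taking $O(\log N)$ rounds, all tokens are free or at most one is left. So $\tm(N\one_{\{q_0\}})=O(\log N)$.

\emph{Nonterminating programs.} Noise follows an infinite execution. He answers $\mathtt{split}$ with the action of some held token, so that one remains held. If Coder plays $\mathtt{none}$, or plays $\mathtt{done}$ with two or more held tokens, he answers $0$ and she never finishes. Otherwise each instruction is simulated exactly and removes at most one token from the pool. So the sources are nonempty, and two tokens remain, for at least $N-2$ rounds. Hence $\tm(N\one_{\{q_0\}})>N-2$.

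\emph{Removing public actions.} Let each token propose a public action along with its bit. The responses are now of three kinds. On $(b,o)$, tokens that proposed $b$ move as before and the others are eliminated. On $\mathtt{audit}(b)$, tokens that proposed $b$ take a new type \emph{left}, and the others take a new type \emph{right}. The remaining responses are pairs of bits, which eliminate all tokens of the old types. A left token keeps its type and survives exactly the pairs whose first bit is its own. A right token does the same with the second bit.

If two tokens disagree on $b$, an audit leaves a left and a right token, and Noise can keep both forever. If all agree, an audit lets Coder finish in $\lceil\log N\rceil$ further rounds. So the new value of $\tm$ lies between the old value and the old value plus $\lceil\log N\rceil$.

The construction takes polynomial time. By Lemma~\ref{lem:token}, it yields machines of the two stated forms whose bandwidth is positive exactly when all executions are finite.
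\end{proof}

\section{Machines without Feedback}\label{sec:nofeedback}

Without feedback, $H$ and $L$ form a team whose members have incomparable information. Such teams are a known source of undecidability, going back to Peterson and Reif~\cite{PR79}, and we adapt that idea. We reduce from the finite tiling problem, which is undecidable~\cite{Kar94}. Its input is a finite set of Wang tiles, including a blank tile whose edges all have the same colour. It asks for a tiling of the plane in which the set of nonblank cells is finite and nonempty.

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
Each agent's actions are $\mathtt{more}$ and the tiles. The machine secretly chooses an offset $e\in\{(0,0),(1,0),(0,1)\}$. While both agents play $\mathtt{more}$, it \emph{deals} each of them a private pair of bits. After $m$ steps these spell cells $z_H,z_L\in(\mathbb Z/2^m)^2$, least significant bits first. The bits of $z_H$ are arbitrary, and the machine keeps a carry so that $z_L=z_H+e$.

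If both agents play tiles after $m\ge1$ steps, the machine tests three conditions, all with finite memory.
\begin{itemize}
\item The tiles are equal if $e=(0,0)$, and match along the corresponding edge otherwise.
\item $H$'s tile is blank if a coordinate of $z_H$ is $0$.
\item $H$'s tile is not blank if $z_H=(2^{m-1},2^{m-1})$.
\end{itemize}
If the test is passed, $L$ observes $\mathtt{ok}$, and from then on observes $H$'s actions. In every other case in which a tile is played, the machine enters \emph{chaos}. From that step on, it may show $L$ any observation.

If a finite tiling exists, translate it into a large square with a nonblank tile at the centre. The agents answer according to it and always pass, so $\bw(M)\ge1$.

Conversely, let $(\sigma,\pi_1,\pi_2)$ be a code of length $n$. Any $L$ view of a run that is still dealing under $(\pi_1,\sigma)$ also arises under $(\pi_2,\sigma)$. To see this, deal the same bits, and if $H$ plays a tile let chaos imitate the rest. So no run under $(\pi_1,\sigma)$ is still dealing at time $n$. Nor does one enter chaos by time $n$. If it did, extend its last dealing view to length $n$ under $(\pi_2,\sigma)$, and let chaos imitate this extension.

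Hence all runs under $(\pi_1,\sigma)$ pass the test by time $n$. Let $m$ be the least number of dealing steps after which either agent ever plays a tile. All pairs $(z,z+e)$ occur at that time, and each agent's action depends only on its own cell. Since chaos is avoided, $H$ plays a tile at $z$ if and only if $L$ does at $z+e$, for each offset. The torus is connected, so both play tiles at every cell. By the test, their answers agree and tile the torus, with a blank row, a blank column and a nonblank centre. Cutting along the blank lines and padding with blanks gives a finite tiling. So if there is no finite tiling, then $N_M(n)=1$ for all $n$.
\end{proof}

\section{Related Work}\label{sec:related}

The model and the knowledge-set construction in Lemma~\ref{lem:token} are from~\cite{CMZ14}, where one family of knowledge sets is followed along one view. Beauquier and Lanotte~\cite{BL06} decide the existence of a covert channel, defined by disjoint sets of views, in a different model of timed systems. Millen~\cite{Mil89} computes the capacity of noiseless finite-state covert channels. Asarin and Dima~\cite{AD10} bound the capacity of nondeterministic transducers and compute it in special cases. Mestel's dichotomy between logarithmic and linear flow~\cite{Mes19} extends to nondeterminism that is resolved in favour of the leak. Here it is resolved against the attackers.

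For zero-error feedback capacity, positivity criteria are known for memoryless channels~\cite{Sha56}, for a state known at both ends~\cite{ZP10}, for independent states known to the sender~\cite{BL18}, and for finite-state additive noise~\cite{SFN20}. The last of these papers notes that the capacity problem is open when the decoder has no state information. Both~\cite{ZP10} and~\cite{SFN20} take the worst case over initial states, which permits a one-bit code to be repeated. With a given initial state, Lemma~\ref{lem:token} decides the existence of a one-bit code in elementary time, so Theorem~\ref{thm:hard} separates that question from positivity. For probabilistic finite-state channels without feedback, Elkouss and P\'erez-Garc\'ia~\cite{EP18} show that the ordinary capacity is uncomputable.

Reducing the messages to a bounded list by following a fractional strategy is the method of~\cite{Sha56,ZP10}. The random rounding in Lemma~\ref{lem:round} is the standard argument for list codes; see Elias~\cite{Eli88}. Token games also resemble population control problems~\cite{BDGGG19,CFO19}, and well-quasi-orders are used for those in~\cite{CFO19}. There the controller gives the same action to all tokens and asks to win for every population size. Here Coder divides the tokens herself and must win in logarithmic time.

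\section{Conclusion}\label{sec:concl}

For finite machines in which the Trojan horse can see what its accomplice sees, one can decide whether the two can communicate without error at a positive rate. The problem is not primitive recursive, and it is undecidable without that assumption.

Our procedure runs two searches in parallel, and we have proved no upper bound on its running time. We do not know whether the problem is Ackermann-complete, and we have not addressed the value of the bandwidth. Zero bandwidth in our sense also leaves room for channels that work only with high probability, once probabilities are assigned to the transitions. A positive answer does not depend on such an assignment: it gives an attack that succeeds however the nondeterminism is implemented.

\end{document}
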